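\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\title{Eventual decomposability with respect to outputs is undecidable\\ for parallel copies of a Boolean control network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum decomposition with respect to outputs of a Boolean control network (BCN) counts the nodes that a coordinate transformation can cut off from the outputs. Its linear counterpart, the dimension of the unobservable subspace, adds up over uncoupled modules. This paper studies $k$ uncoupled copies of one BCN. First, the Boolean order is shown not to be additive, and its least additive upper bound is found. Second, arbitrary computations are encoded in the decompositions of the copies. As a result, no algorithm can distinguish BCNs whose copies are undecomposable for every $k$ from BCNs for which more than $99\%$ of all nodes can be cut off for large $k$. Third, the limiting fractions of removable nodes are shown to be exactly the lower semicomputable numbers in $[0,1]$. Both results hold for globally controllable BCNs with one input and one output, whether the copies have separate inputs or a common one.
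\end{abstract}

\section{Introduction}

Boolean networks go back to the model of gene regulation of Kauffman (1969). With inputs and outputs attached they become Boolean control networks (BCNs), for which the semi-tensor product has supported an extensive control theory (Cheng, Qi, \& Li, 2011). A network with $n$ nodes has $2^n$ states, and already observability is NP-hard to test (Laschov, Margaliot, \& Even, 2013). Large networks are therefore studied through their modules (Zhang \& Johansson, 2020; Veliz-Cuba et al., 2026).

One aim of this theory is a Boolean version of Kalman's decomposition. Cheng, Li, and Qi (2010) obtained normal forms under regularity assumptions. Zou and Zhu (2014) dropped these assumptions by introducing the {\it decomposition with respect to outputs}. They characterized it by equal partitions of the state set, and observed that an unobservable BCN may be undecomposable. An algorithm and a Kalman form followed (Zou \& Zhu, 2017, 2015). Li and Zhu (2023) and Liu and Zhu (2026) determined when the retained subsystem can be made observable: this happens exactly when all classes of indistinguishable states have the same size. These results concern a single network, for which the order of the maximum decomposition can always be found by finite search.

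In linear theory the order is $n$ minus the rank of the observability matrix. In particular, the order of a system built from uncoupled modules is known once the modules are known. We ask whether anything of this kind survives for BCNs when regularity is dropped. The simplest test is the network $\Sigma^k$ formed by $k$ copies of a BCN $\Sigma$ that do not interact at all. The fraction of its nodes that can be cut off from the outputs has a limit $\kappa(\Sigma)$, which we call the {\it decomposition capacity}.

We prove that no effective theory passes this test. For every $\varepsilon>0$, no algorithm can tell from $\Sigma$ whether all $\Sigma^k$ are undecomposable or $\kappa(\Sigma)>1-\varepsilon$ (Theorem 3). We also determine the possible capacities: they are all the lower semicomputable numbers in $[0,1]$ (Theorem 4). Both statements hold for globally controllable $\Sigma$ with one input and one output, and also when the copies share their input (Theorem 5). The dynamics of $\Sigma^k$ performs no unbounded computation, since each copy is a fixed finite system running alone. The computation is carried entirely by the coordinate transformation.

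Several ideas are borrowed. Invariant partitions belong to the structure theory of Hartmanis and Stearns (1966), and the definition of $\kappa$ imitates the zero-error capacity of Shannon (1956). Using a coordinate projection as a pointer is the idea of the long code (Bellare, Goldreich, \& Sudan, 1998), and we force projections by a theorem of Greenwell and Lov\'asz (1974). Larrauri (2025) encoded tilings in functions on direct powers to prove undecidability results for promise constraint satisfaction. Running a machine on rows of doubling length comes from hyperbolic tilings (Robinson, 1978). Theorem 4 is modeled on the description of the entropies of multidimensional shifts by Hochman and Meyerovitch (2010); for a recent uncomputability result on another regularized quantity, the quantum capacity, see arXiv:2612.19998. The new step is a construction in which the requirement that all blocks have {\it equal size} forces independent copies to arrange themselves into a prescribed finite graph.

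Section 2 fixes the notation and states the problem. Section 3 gives the best additive bound. Section 4 contains the main construction, and Section 5 reduces it to one input and one output. Section 6 proves the main theorems, and Section 7 concludes.

\section{Preliminaries and Problem Statement}

Write $[k]=\{1,\dots,k\}$. A BCN $\Sigma$ with $n\ge1$ nodes, $m$ inputs and $p$ outputs is a system
\begin{equation}\label{bcn}
x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t)),
\end{equation}
where $x$ lies in a set $X$ with $2^n$ elements, $u\in\{0,1\}^m$ and $y\in\{0,1\}^p$. Any identification of $X$ with $\{0,1\}^n$ turns (\ref{bcn}) into logical equations. An algorithm receives $\Sigma$ as the tables of $f$ and $h$, that is, as the matrices of the algebraic form $x(t+1)=Lu(t)x(t)$, $y(t)=Hx(t)$. The BCN is {\it globally controllable} if every state can be steered to every state. Two states are {\it indistinguishable} if they produce the same outputs under every input sequence. The partition of $X$ into classes of indistinguishable states is denoted by $\mathcal C$.

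The BCN is {\it decomposable with respect to outputs of order $d$} if some bijection $x\mapsto(z^{[1]},z^{[2]})\in\{0,1\}^{n-d}\times\{0,1\}^d$ brings it to the form
\[
z^{[1]}(t+1)=\hat f_1(z^{[1]}(t),u(t)),\quad
z^{[2]}(t+1)=\hat f_2(z^{[1]}(t),z^{[2]}(t),u(t)),\quad
y(t)=\hat h(z^{[1]}(t)).
\]
Let $d(\Sigma)$ be the largest such $d$. If $d(\Sigma)=0$, the BCN is {\it undecomposable}.

{\bf Definition 1.} {\it Let $Y\subset X$ be invariant under all maps $f(\cdot,u)$. A partition of $Y$ is a common concolorous perfect equal vertex partition (CC-PEVP) of order $d$ if all its blocks have $2^d$ elements, $h$ is constant on each block, and every $f(\cdot,u)$ maps each block into a block. When $Y=X$ we speak of a CC-PEVP of $\Sigma$.}

{\bf Lemma 1} (Zou \& Zhu, 2014, Theorem 2 and Corollary 1). {\it A BCN is decomposable with respect to outputs of order $d$ if and only if it has a CC-PEVP of order $d$. Every CC-PEVP of the BCN refines $\mathcal C$.}

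The blocks are the level sets of $z^{[1]}$. We work with partitions from now on.

The {\it parallel connection} $\Sigma_1\times\Sigma_2$ has state $(x_1,x_2)$, input $(u_1,u_2)$ and output $(y_1,y_2)$, and each component obeys its own equations. Let $\Sigma^k$ be the parallel connection of $k$ copies of $\Sigma$. A product of CC-PEVPs is a CC-PEVP, so $d(\Sigma_1\times\Sigma_2)\ge d(\Sigma_1)+d(\Sigma_2)$. By Fekete's lemma we may define
\begin{equation}\label{rho}
\rho(\Sigma)=\lim_{k\to\infty}\frac{d(\Sigma^k)}k=\sup_k\frac{d(\Sigma^k)}k,
\qquad \kappa(\Sigma)=\frac{\rho(\Sigma)}n\in[0,1].
\end{equation}
We call $\Sigma$ {\it eventually decomposable} if $d(\Sigma^k)>0$ for some $k$, or equivalently if $\kappa(\Sigma)>0$. The problem is to decide eventual decomposability and to compute $\kappa(\Sigma)$. The following example shows that $d(\Sigma)$ does not give the answer.

{\bf Example 1.} Take the network without inputs given by
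\[
L=\delta_8[2,3,1,4,7,8,5,6],\qquad H=\delta_2[1,1,1,1,1,1,2,2],
\]
where the brackets list the successors and the outputs of the states $1,\dots,8$. Its classes are $C_1=\{1,2,3,4\}$, $C_2=\{5,6\}$ and $C_3=\{7,8\}$. A CC-PEVP of positive order would have a block $\{4,j\}$ with $j\le3$. This block would be mapped into itself, which is false. So $d(\Sigma)=0$. However, the sets
\[
C_1\times\{j\}\ \ (1\le j\le8),\qquad \{i\}\times C_1\ \ (5\le i\le8),\qquad C_i\times C_j\ \ (i,j\in\{2,3\})
\]
form a CC-PEVP of $\Sigma^2$ of order $2$.

\section{An algebraic bound for the order of parallel connections}

Zou and Zhu (2014, Corollary 2) noted that a class of odd size excludes any decomposition. Accordingly, let $v(\Sigma)$ be the largest integer $v$ such that $2^v$ divides $|C|$ for all $C\in\mathcal C$. This number can be read from the observability matrix. Call a real function $\phi$ on BCNs {\it additive} if $\phi(\Sigma_1\times\Sigma_2)=\phi(\Sigma_1)+\phi(\Sigma_2)$.

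{\bf Theorem 1.} {\it The function $v$ is additive and $d\le\rho\le v$, with equalities if all classes of $\mathcal C$ have the same size. Every additive function $\phi$ lying between $d$ and the number of nodes satisfies $\phi\ge v$.}

{\bf Proof.} The classes of $\Sigma_1\times\Sigma_2$ are the products of the classes of the factors, so $v$ is additive. Lemma 1 gives $d(\Sigma^k)\le v(\Sigma^k)=kv(\Sigma)$, whence $d\le\rho\le v$. If the classes have equal size, $\mathcal C$ is itself a CC-PEVP of order $v$.

Let $\Sigma$ have $n$ nodes, and let $Z$ be the network with state $w\in\{0,1\}^n$, dynamics $w(t+1)=0$ and constant output. For each $C\in\mathcal C$, divide $C\times\{0,1\}^n$ into blocks of size $2^{v(\Sigma)+n}$, one of which contains $C\times\{0\}$. This is possible because $|C|\le2^n$. Each input maps all of $C\times\{0,1\}^n$ into one set $C'\times\{0\}$, so we have a CC-PEVP of $\Sigma\times Z$. Therefore
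\[
\phi(\Sigma)+n\ge\phi(\Sigma\times Z)\ge d(\Sigma\times Z)\ge v(\Sigma)+n .
\]
\eop

The unreachable states supplied by $Z$ play a role similar to the virtual states of Liu and Zhu (2026). In Example 1, Theorem 1 gives $\rho=v=1$ and $\kappa=1/3$. In general $\rho$ lies between the two computable integers $d$ and $v$, and everything that follows takes place in the gap between them.

\section{A graphical condition for the decomposability of parallel copies}

We construct BCNs whose copies are decomposable exactly when there is a finite graph obeying given local constraints.

{\bf Definition 2.} {\it A local rule $\mathcal R$ consists of a finite nonempty set $T$ of types, a mark $b:T\to\{0,1\}$, an integer $r\ge1$ and finitely many constraints. A model of size $k\ge1$ is a choice of types $t_1,\dots,t_k$ and permutations $\sigma_1,\dots,\sigma_r$ of $[k]$ satisfying the constraints. Each constraint has one of three forms:

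{\rm(R1)} $\varphi(t_i)=\psi(t_{\sigma_s(i)})$ for all $i$, with given $\varphi,\psi:T\to\mathbb Z$;\\
{\rm(R2)} $\sigma_{s''}=\sigma_{s'}\circ\sigma_s$;\\
{\rm(R3)} $\sigma_s(i)=\sigma_{s'}(i)$ whenever $t_i\in T'$, with given $T'\subset T$.

The density of a model is $k^{-1}\sum_ib(t_i)$. If models exist, $\dens(\mathcal R)$ is the supremum of their densities.}

{\bf Theorem 2.} {\it From a local rule $\mathcal R$ one can compute an integer $W$ and, for all integers $M>W$ and $B\ge0$, a globally controllable BCN $\Sigma=\Sigma(\mathcal R,M,B)$ such that
\[
\rho(\Sigma)=\begin{cases}M+B\dens(\mathcal R)&\text{if $\mathcal R$ has a model},\\ 0&\text{otherwise}.\end{cases}
\]
It has $M+B+O(\log(M+B))$ nodes and $O(\log(M+B))$ inputs and outputs, where the constants depend only on $\mathcal R$.}

We first describe the idea. Each copy displays a letter from a set of three, and must change it once per period. In a decomposition, each copy that takes part hides a set of registers, and this set encodes a label. The label may depend on the letters of all copies, but it must change whenever they all change. This forces it to repeat the letters of a few fixed copies, which become the neighbors of the copy in a graph. The number of hidden registers depends on the label, while their total must stay constant. The resulting identities are the constraints of $\mathcal R$.

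\subsection{Models as systems of identities}

Let $A=\{0,1,2\}$. For $\ba,\ba'\in A^k$, write $\ba\sim\ba'$ if $a_i\ne a_i'$ for all $i$. This graph is connected, because any two vertices have a common neighbor.

{\bf Lemma 2} (Greenwell \& Lov\'asz, 1974). {\it If $g:A^k\to A$ satisfies $g(\ba)\ne g(\ba')$ whenever $\ba\sim\ba'$, then $g(\ba)=\pi(a_j)$ for some $j\in[k]$ and some permutation $\pi$ of $A$.}

{\bf Proof.} We recall the spectral argument of Alon, Dinur, Friedgut, and Sudakov (2004). The operator $\Theta$ that averages over neighbors has eigenvalue $(-1/2)^l$ on products of $l$ mean-zero functions of distinct coordinates. Let $\chi$ be the indicator of a level set of $g$, and let $\mu$ be its mean. Then $0=\langle\chi,\Theta\chi\rangle\ge\mu^2-(\mu-\mu^2)/2$, so $\mu\le1/3$. Equality must hold for all three level sets, and then each $\chi$ is a sum of functions of single coordinates. Since $\chi$ takes only two values, only one summand is nonconstant. So each level set is obtained by fixing one coordinate. The three sets are disjoint, hence it is the same coordinate. \eop

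A {\it label} is an element $\lambda=(t,g_0,\dots,g_r)$ of $\Lambda=T\times A^{r+1}$, and we put $b(\lambda)=b(t)$. Write $\lambda\sim\lambda'$ if $t=t'$ and $g_s\ne g_s'$ for $s=0,\dots,r$. Let $\beta_1,\dots,\beta_N:\Lambda\to\mathbb Z$ be the following functions:
\begin{align}
&g_s-g_0&&\text{for each }s\in[r],\label{b0}\\
&\varphi(t)g_s-\psi(t)g_0&&\text{for each constraint (R1)},\label{b1}\\
&g_s\,g_{s''}^2-g_0\,g_{s'}^2&&\text{for each constraint (R2)},\label{b2}\\
&(g_s-g_{s'})^2\text{ if }t\in T',\text{ and }0\text{ otherwise},&&\text{for each constraint (R3)}.\label{b3}
\end{align}

{\bf Definition 3.} {\it A team of size $k\ge1$ is a family of maps $\lambda_1,\dots,\lambda_k:A^k\to\Lambda$ such that

{\rm(i)} the component $g_0$ of $\lambda_i(\ba)$ is $a_i$;\\
{\rm(ii)} $\ba\sim\ba'$ implies $\lambda_i(\ba)\sim\lambda_i(\ba')$;\\
{\rm(iii)} $\sum_i\beta_\theta(\lambda_i(\ba))=0$ for all $\ba\in A^k$ and $\theta\in[N]$.}

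{\bf Lemma 3.} {\it The teams of size $k$ are exactly the families
\begin{equation}\label{team}
\lambda_i(\ba)=(t_i,a_i,a_{\sigma_1(i)},\dots,a_{\sigma_r(i)}),\qquad i\in[k],
\end{equation}
where the $t_i$ and $\sigma_s$ form a model of $\mathcal R$.}

{\bf Proof.} Consider a team. By (ii) and connectedness, the type of $\lambda_i(\ba)$ is a constant $t_i$. Fix $s\in[r]$. By Lemma 2, the component $g_s$ of $\lambda_i(\ba)$ equals $\pi_i(a_{\sigma_s(i)})$, for some map $\sigma_s:[k]\to[k]$ and permutations $\pi_i$ of $A$. Condition (iii) for (\ref{b0}) reads
\[
\sum_i\pi_i(a_{\sigma_s(i)})=\sum_ja_j .
\]
The right side depends on every variable, so $\sigma_s$ is onto and hence a permutation. Varying one variable shows that $\pi_i(a)-a$ is constant on $A$, so $\pi_i$ is the identity. Thus the team has the form (\ref{team}).

Now take any types $t_i$ and permutations $\sigma_s$. The family (\ref{team}) satisfies (i), (ii), and (iii) for (\ref{b0}). It remains to compare the other identities with the constraints. For (\ref{b1}), the coefficient of $a_{\sigma_s(i)}$ in the sum is $\varphi(t_i)-\psi(t_{\sigma_s(i)})$, so (iii) is equivalent to (R1). For (\ref{b3}) we have a sum of squares, so (iii) is equivalent to (R3).

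For (\ref{b2}), note that the $k^2$ functions $a_ia_j^2$ on $A^k$ are linearly independent. Indeed, the monomials with all exponents at most $2$ are independent, and $a_i^3=3a_i^2-2a_i$. So (iii) says that the pairs $(\sigma_s(i),\sigma_{s''}(i))$, $i\in[k]$, are the same as the pairs $(j,\sigma_{s'}(j))$, $j\in[k]$. This is (R2). \eop

\subsection{Construction of the network}

Put $\beta_0=0$ and $W=1+|\Lambda|+\max_{\theta,\lambda}|\beta_\theta(\lambda)|$. We call $\theta\in\{0,\dots,N\}$ a {\it phase}.

{\it Registers.} Let $I$ be a set of binary registers, consisting of two registers $e_\lambda$ and $\bar e_\lambda$ for each $\lambda\in\Lambda$, and of disjoint sets $F$, $K_0$, $K_1$ of sizes $2W$, $M-W$, $B$. Let $S$ be a further set of $|\Lambda|$ {\it spare} registers, and let $R=I\cup S$. For each phase $\theta$ and label $\lambda$, let $V(\theta,\lambda)\subset I$ consist of
\begin{itemize}
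\item the register $e_\lambda$;
\item the register $\bar e_\lambda$ if $\theta\ge1$, and all $\bar e_{\lambda'}$ with $\lambda'\sim\lambda$ if $\theta=0$;
\item the set $K_0$, and also the set $K_1$ if $b(\lambda)=1$;
\item as many registers of $F$ as are needed to make
\begin{equation}\label{size}
|V(\theta,\lambda)|=M+B\,b(\lambda)+\beta_\theta(\lambda).
\end{equation}
\end{itemize}
By the choice of $W$, the number of registers needed from $F$ lies between $0$ and $2W$.

{\it Tests.} Fix a phase $\theta$ and a letter $a\in A$. For $j\in I$ put
\[
E_j=\{e_\lambda\mid g_0(\lambda)=a,\ j\in V(\theta,\lambda)\}.
\]
The {\it tests} of $(\theta,a)$ are the following pairs $\alpha=(P,Q)$: the empty test $(\emptyset,\emptyset)$, and the pairs $(\{j\},E_j)$ and $(E_j,\{j\})$ for $j\in I$. For each test fix an injection $\iota:P\to S$, and for $U\subset I$ put
\[
U^\alpha=(U\setminus Q)\cup\iota(U\cap P).
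\]

{\bf Lemma 4.} {\it A set $U\subset I$ satisfies $|U^\alpha|\le|U|$ for all tests $\alpha$ of $(\theta,a)$ if and only if $U=\emptyset$ or $U=V(\theta,\lambda)$ with $g_0(\lambda)=a$. In that case $|U^\alpha|=|U|$ for all these tests.}

{\bf Proof.} We have $|U^\alpha|-|U|=|U\cap P|-|U\cap Q|$, and the tests come in opposite pairs. So the inequalities hold if and only if they are all equalities, that is,
\begin{equation}\label{test}
|U\cap\{j\}|=|U\cap E_j|\qquad(j\in I).
\end{equation}
The listed sets satisfy (\ref{test}) by the definition of $E_j$. Conversely, (\ref{test}) with $j\in K_0$ shows that $U$ contains at most one $e_\lambda$ with $g_0(\lambda)=a$. If it contains none, (\ref{test}) gives $U=\emptyset$. If it contains $e_\lambda$, then $j\in U$ exactly when $e_\lambda\in E_j$, so $U=V(\theta,\lambda)$. \eop

{\it States and outputs.} A state of $\Sigma$ consists of a {\it mode} and a {\it content} $\xi\in\mathbb F_2^R$. The modes are
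\[
(\theta,a,0),\quad(\theta,a,1),\quad(\theta,a,2,\alpha),\quad(\theta,a,3,\alpha),
\]
where $\alpha$ runs through the list of tests of $(\theta,a)$. The third entry is the {\it stage}. The number of modes is even and is $O(M+B)$. We raise it to the next power of two by repeating the empty test in one list. The output shows the mode. At stage $0$ it also shows the values of the spare registers.

{\it Inputs.} Let $c=1+|R\setminus(K_0\cup K_1)|$, which depends only on $\mathcal R$. A {\it move} changes the mode and replaces $\xi$ by $G\xi+\eta$. Here $\eta$ is any vector with at most $c+1$ nonzero entries, and the new mode and the linear map $G$ are as follows.
\begin{itemize}
\item[(M1)] From stage $0$ to stage $1$, or from stage $2$ to stage $3$, with the other entries of the mode unchanged. The map $G$ is the identity or clears any one register.
\item[(M2)] From $(\theta,a,1)$ to any $(\theta,a,2,\alpha)$, where $\alpha=(P,Q)$. The map $G$ clears the spare registers, then copies each $j\in P$ into $\iota(j)$, and then clears the registers in $Q$.
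\item[(M3)] From $(\theta,a,3,\alpha)$ to $(\theta+1,a,0)$ if $\theta<N$, and to any $(0,a',0)$ with $a'\ne a$ if $\theta=N$. The map $G$ overwrites each $\bar e_\lambda$ with the value of $e_\lambda$, and then clears all $e_\lambda$ and all registers in $F\cup S$.
\end{itemize}
The number of moves from a mode is bounded by a polynomial in $M+B$. So for some $m=O(\log(M+B))$ we can fix, for each mode, a surjection from $\{0,1\}^m$ onto its moves. This defines $\Sigma$. Since $|R|=M+B+O(1)$, the numbers of nodes, inputs and outputs are as stated in Theorem 2.

\subsection{The decompositions of the copies}

A {\it clock} of a BCN is a map $\tau:X\to\mathbb Z/\omega\mathbb Z$ with $\tau(f(x,u))=\tau(x)+1$ for all $x$ and $u$. A state of $\Sigma^k$ is {\it synchronous} if its $k$ components have the same clock value. The synchronous states form an invariant set.

{\bf Lemma 5.} {\it Let $\Sigma$ be any BCN with a clock. Suppose that the set of synchronous states of $\Sigma^k$ has a CC-PEVP of order $d$, and that the clock is constant on each block. Then $\rho(\Sigma)\ge d/k$.}

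{\bf Proof.} Take $(l+\omega)k$ copies. The differences $\tau(x_i)-\tau(x_1)$ do not change with time, so they split the state set into invariant parts. Fix one part. The copies fall into at most $\omega$ groups with equal differences. Hence we can choose $l$ disjoint sets of $k$ copies, each inside one group. Use the given partition on each of these sets and singletons on the other copies. Moving within a block changes no clock value, so the products of blocks stay inside the part. They form a CC-PEVP of it of order $ld$. Doing this for every part gives $d(\Sigma^{(l+\omega)k})\ge ld$. Now let $l\to\infty$. \eop

For $U\subset R$, let $\langle U\rangle$ be the space of vectors in $\mathbb F_2^R$ supported on $U$.

{\bf Proof of Theorem 2.} (Controllability) In every move, $G\xi$ and $\xi$ differ in at most $c$ registers. By choosing $\eta$ we can therefore make any permitted change of mode while keeping the content or flipping any one register. The graph of modes is strongly connected, so any two modes are joined by a walk of length at least $|R|$. Hence $\Sigma$ is globally controllable.

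(Lower bound) Take a model of size $k$ and its team (\ref{team}). Four times the phase plus the stage is a clock modulo $4(N+1)$. Consider a synchronous $k$-tuple of modes, with phase $\theta$ and letters $\ba$. At stages $0$ and $1$ put $V_i=V(\theta,\lambda_i(\ba))$. At stages $2$ and $3$ put $V_i=V(\theta,\lambda_i(\ba))^{\alpha_i}$, where $\alpha_i$ is the test in the mode of copy $i$. Partition the states with this tuple of modes into the cosets of $\langle V_1\rangle\times\dots\times\langle V_k\rangle$. By Lemma 4, (\ref{size}) and Definition 3(iii), this space has dimension
\[
d=kM+B\sum_ib(t_i),
\]
whatever the tuple of modes. The output is constant on each coset, since at stage $0$ no $V_i$ contains a spare register.

Fix an input of $\Sigma^k$. It selects one move for each copy, and the selection is the same for all states of a coset. Let $V_i'$ be the sets attached to the new tuple of modes. Cosets are mapped into cosets provided that the map $G$ of copy $i$ sends $\langle V_i\rangle$ into $\langle V_i'\rangle$. For (M1) this holds because $V_i'=V_i$, and for (M2) because $V_i'=V_i^{\alpha_i}$. For (M3), the image is supported on $\bar e_{\lambda_i(\ba)}$, on $K_0$, and on $K_1$ if $b(t_i)=1$. All these registers belong to $V_i'$. Indeed, if $\theta<N$ the label is unchanged. If $\theta=N$ the new letters satisfy $\ba'\sim\ba$, so $\lambda_i(\ba')\sim\lambda_i(\ba)$.

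We thus have a CC-PEVP of the synchronous states. Lemma 5 gives $\rho(\Sigma)\ge d/k$, and taking the supremum over models gives $\rho(\Sigma)\ge M+B\dens(\mathcal R)$.

(Upper bound) Let $\Sigma^k$ have a CC-PEVP of order $d\ge1$. We shall show that $\mathcal R$ has a model and that $d\le k(M+B\dens(\mathcal R))$. The output shows the modes, so every tuple of modes carries a partition of $(\mathbb F_2^R)^k$ into blocks of size $2^d$.

{\it Step 1: the blocks are cosets of coordinate subspaces.} Take a tuple of modes which are all at stage $0$, or all at stage $2$. It has a unique successor tuple. The identity move sends each block into a block of the same size, so the two tuples carry the same partition. By (M1), flipping one register of one copy maps blocks of this partition into blocks, and so does clearing one register of one copy.

The flips generate all translations. Hence the blocks are the cosets of the block $Z$ containing $0$, and $Z$ is a subspace. The clearing maps fix $0$, so they preserve $Z$. If a vector of $Z$ has a nonzero entry, subtracting its cleared version shows that the corresponding unit vector lies in $Z$. Therefore
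\[
Z=\langle U_1\rangle\times\dots\times\langle U_k\rangle,\qquad U_i\subset R,\qquad\sum_i|U_i|=d .
\]
Write $U_i(\theta,\ba)$ for these sets when the modes are $(\theta,a_1,0),\dots,(\theta,a_k,0)$. They also describe the partition at stage $1$. They lie in $I$, because the spare registers are shown at stage $0$.

{\it Step 2: each set is empty or encodes a label.} Fix $\theta$ and $\ba$, and abbreviate $U_j=U_j(\theta,\ba)$. At stage $1$, apply a test $\alpha$ to copy $i$ and the empty test to the other copies, all with $\eta=0$. Let $U_j'$ be the sets that Step 1 attaches to the resulting tuple at stage $2$. The block of $0$ is mapped into the block of $0$. So $U_i'\supset U_i^\alpha$, and $U_j'\supset U_j$ for $j\ne i$. Both families have total size $d$, whence $|U_i^\alpha|\le|U_i|$. By Lemma 4, $U_i(\theta,\ba)$ is empty or equals $V(\theta,\lambda)$ with $g_0(\lambda)=a_i$. In the second case $\lambda$ is unique.

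{\it Step 3: the labels persist.} Now apply the empty test to all copies. The same count gives $U_j'=U_j$ for all $j$, and by Step 1 these sets remain valid at stage $3$. Apply (M3) with $\eta=0$. If $U_i(\theta,\ba)=V(\theta,\lambda)$, we obtain
\begin{equation}\label{persist}
\bar e_\lambda\in U_i(\theta+1,\ba)\ \text{ if }\theta<N,\qquad
\bar e_\lambda\in U_i(0,\ba')\ \text{ if }\theta=N\text{ and }\ba'\sim\ba .
\end{equation}
Such transitions lead from any pair $(\theta,\ba)$ to any other. Hence, for each $i$, the sets $U_i(\theta,\ba)$ are either all empty or all nonempty. Let $J$ be the set of those $i$ for which they are nonempty. Since $d\ge1$, we have $J\ne\emptyset$.

Let $i\in J$. The first part of (\ref{persist}) and the definition of $V$ show that the label does not depend on the phase. So $U_i(\theta,\ba)=V(\theta,\lambda_i(\ba))$ for a map $\lambda_i:A^k\to\Lambda$. The second part shows that $\ba\sim\ba'$ implies $\lambda_i(\ba)\sim\lambda_i(\ba')$.

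{\it Step 4: the labels form a team.} By (\ref{size}), for all $\theta$ and $\ba$,
\begin{equation}\label{total}
d=|J|M+B\sum_{i\in J}b(\lambda_i(\ba))+\sum_{i\in J}\beta_\theta(\lambda_i(\ba)).
\end{equation}
The last sum vanishes for $\theta=0$, and hence for every $\theta$. Fix $i_0\in J$, and extend each vector of $A^J$ to a vector of $A^k$ by giving the letter $a_{i_0}$ to the copies outside $J$. This extension preserves $\sim$. So the maps $\lambda_i$, $i\in J$, restrict to a team of size $|J|$. By Lemma 3 the team comes from a model, and (\ref{total}) gives
\[
d\le|J|\,(M+B\dens(\mathcal R))\le k\,(M+B\dens(\mathcal R)).
\]
\eop

\section{Reduction to one input and one output}

{\bf Proposition 1.} {\it Let $\Sigma$ be a globally controllable BCN with $n$ nodes, $m\ge1$ inputs and $p\ge1$ outputs. For every $\ell\ge\max(m,p+1)$ one can construct a globally controllable BCN $\tilde\Sigma$ with $n+\ell$ nodes, one input and one output, such that $\rho(\tilde\Sigma)=\rho(\Sigma)$.}

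{\bf Proof.} The states are the pairs $(x,w)$, where $w$ is a symbol $*$ or a binary word of length less than $\ell$. There are $2^{n+\ell}$ of them. On input $u\in\{0,1\}$,
\[
(x,w)\mapsto\begin{cases}
(x,\text{empty word})&\text{if }w=*,\\
(x,wu)&\text{if }|w|<\ell-1,\\
(f(x,\text{the last $m$ bits of }wu),\,*)&\text{if }|w|=\ell-1.
\end{cases}
\]
The output is $1$ if $w=*$. It is the $j$th bit of $h(x)$ if $w$ is the word $1^j$ with $j\in[p]$. In all other cases it is $0$.

Every state leads to $X\times\{*\}$ and can be reached from this set. Within the set, any step of $\Sigma$ can be carried out in $\ell+1$ steps. So $\tilde\Sigma$ is globally controllable. It has a clock modulo $\ell+1$, with value $0$ at $*$ and $|w|+1$ at a word $w$.

Take a CC-PEVP of $\Sigma^k$ of order $d$. The products of its blocks with single synchronous tuples $(w_1,\dots,w_k)$ form a CC-PEVP of the synchronous states of $\tilde\Sigma^k$, because all copies apply $f$ at the same time. Lemma 5 gives $\rho(\tilde\Sigma)\ge d/k$. Hence $\rho(\tilde\Sigma)\ge\rho(\Sigma)$.

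Conversely, take a CC-PEVP of $\tilde\Sigma^k$. Under the zero input, the output of a copy is eventually $1$ exactly when its clock is $0$. By Lemma 1, the clock of each copy is therefore constant on each block. So $(X\times\{*\})^k$ is a union of blocks, and we obtain a partition of $X^k$. Feeding ones to all copies shows that the output of $\Sigma^k$ is constant on its blocks. Any step of $\Sigma^k$ is the result of $\ell+1$ steps of $\tilde\Sigma^k$, so it maps blocks into blocks. Hence $d(\tilde\Sigma^k)\le d(\Sigma^k)$. \eop

\section{Computing the decomposition capacity}

It remains to find local rules that have no models except those describing computations. By a {\it machine} we mean a nondeterministic Turing machine with a one-way infinite tape, started on the first cell of a blank tape, in which every transition emits one bit. To a computation that emits $o_1,\dots,o_D$ we assign the {\it score}
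\begin{equation}\label{score}
\frac1{2^{D+1}-1}\sum_{j=0}^D2^j\,(0.o_1\cdots o_j)_2 .
\end{equation}
This is a weighted mean of the binary fractions emitted up to each time.

{\bf Proposition 2.} {\it From a machine one can compute a local rule $\mathcal R$ that has a model if and only if the machine has an accepting computation. In that case $\dens(\mathcal R)$ is the supremum of the scores of the accepting computations.}

{\bf Proof.} (Computations as trees) We write a computation of $D$ steps on the complete binary tree of depth $D$. Level $j$ carries a word of length $2^j$ over a finite alphabet $\Gamma$ with two tracks.

On the first track the root carries the symbol $?$. In a step that emits $o$, the children are given by $0\mapsto00$ and $1\mapsto11$, and by ${?}\mapsto1{?}$ if $o=1$ and ${?}\mapsto{?}0$ if $o=0$. So level $j$ has $2^j(0.o_1\cdots o_j)_2$ ones, and the fraction of ones in the tree is (\ref{score}).

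The second track of level $j$ lists the first $j+1$ tape cells at time $j$, with padding symbols between them. The state of the machine is attached to the scanned cell. The left child of a cell is the updated cell. The right child of the last position is the next tape cell. All other children are padding.

Read an internal level as a word of triples (letter, left child, right child). A nondeterministic finite automaton can guess a transition and check that the children follow from the level by these rules, because a transition affects only the scanned cell and a neighboring cell. We thus obtain an automaton $\mathcal A$ over $\Gamma^3\cup\Gamma$ that performs this check on words over $\Gamma^3$, and accepts a word over $\Gamma$ if it contains an accepting state of the machine. Call a labeled complete binary tree {\it valid} if its root has the initial letter and $\mathcal A$ accepts all its levels, the leaves being read as single letters. By induction on the level, the valid trees are exactly the trees of accepting computations.

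(The local rule) A type consists of a transition of $\mathcal A$, a position {\it root}, {\it left} or {\it right}, and two flags {\it first} and {\it last}. It is {\it internal} if the transition reads a triple. Its {\it letter} is the letter that is read, or the first entry of the triple. Its mark is $1$ if the letter has a one on the first track. We admit only the types with the following properties:
\begin{itemize}
\item the transition of a first type starts in an initial state, and that of a last type ends in a final state;
\item a root is first and last, and has the initial letter;
\item a left type is not last, and a right type is not first.
\end{itemize}
We use three permutations $\nu,\sigma_L,\sigma_R$, each with one constraint (R1):
\begin{center}
\begin{tabular}{c|l|l}
&$\varphi$&$\psi$\\\hline
$\nu$&(end state, internal or not), if not last&(start state, internal or not), if not first\\
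$\sigma_L$&(left child letter, flag first), if internal&(letter, flag first), if left\\
$\sigma_R$&(right child letter, flag last), if internal&(letter, flag last), if right
\end{tabular}
\end{center}
The pairs are coded by positive integers, and $\varphi$ and $\psi$ are $0$ in the cases not listed. Using (R2), we introduce three more permutations equal to $\nu\sigma_L$, $\nu\sigma_R$ and $\sigma_L\nu$. Using (R3), we require
\begin{equation}\label{tree}
\nu\sigma_L(i)=\sigma_R(i)\ \text{ if $i$ is internal},\qquad
\nu\sigma_R(i)=\sigma_L\nu(i)\ \text{ if $i$ is internal and not last}.
\end{equation}

(Trees give models) Take a valid tree and an accepting run of $\mathcal A$ on each level. The maps ``next in the level'', ``left child'' and ``right child'' are partial injections. Any extensions of them to permutations give a model, whose density is (\ref{score}).

(Models consist of trees) Take any model. By (R1), $\nu$ maps the elements that are not last bijectively onto those that are not first. Likewise $\sigma_L$ and $\sigma_R$ map the internal elements bijectively onto the left and the right elements. Draw an arc $i\to\nu(i)$ for each $i$ that is not last, and call the components {\it rows}. A row is a cycle or a path from a first element to a last one. Its elements are either all internal or all not internal.

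Suppose that some row is a cycle, and take a shortest one. It has no last element, hence no root. By (\ref{tree}), a left element $\sigma_L(i)$ is followed by $\sigma_R(i)$. If a right element $\sigma_R(i)$ lies on the cycle, then $i$ is not last, so $\sigma_R(i)$ is followed by $\sigma_L(\nu(i))$. The parents $i$ therefore form a cyclic row of half the length, a contradiction.

So every row is a path, and its types spell an accepting run of $\mathcal A$. If $i_1,\dots,i_l$ is an internal row, then (\ref{tree}) and the flags show that
\[
\sigma_L(i_1),\ \sigma_R(i_1),\ \dots,\ \sigma_L(i_l),\ \sigma_R(i_l)
\]
is a row. It carries the announced child letters. A row other than a single root begins with a left element $\sigma_L(i)$, so it arises in this way from the row of $i$, which is shorter. Since the model is finite, it is a disjoint union of valid trees. Its density is a weighted mean of their scores. \eop

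We can now prove the main results.

{\bf Theorem 3.} {\it Fix $\varepsilon\in(0,1)$. There is no algorithm that, given a globally controllable BCN $\Sigma$ with $n$ nodes, one input and one output for which one of the following statements holds, decides which one holds:

{\rm(a)} $\Sigma^k$ is undecomposable with respect to outputs for every $k$;\\
{\rm(b)} $\kappa(\Sigma)>1-\varepsilon$, so that $d(\Sigma^k)>(1-\varepsilon)kn$ for all large $k$.}

{\bf Proof.} We may assume that $\varepsilon$ is rational. Given a deterministic Turing machine, let it emit zeros and accept when it halts. Let $\mathcal R$ be the rule of Proposition 2. Apply Proposition 1, with the least admissible $\ell$, to $\Sigma(\mathcal R,M,0)$. The result has $n=M+O(\log M)$ nodes, so we can find by search an $M$ with $M/n>1-\varepsilon$. By Theorem 2, the capacity of this network is $M/n$ if the machine halts on the blank tape, and $0$ otherwise. By (\ref{rho}), these cases give (b) and (a). The algorithm would therefore solve the halting problem. \eop

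{\bf Corollary 1.} {\it For globally controllable BCNs with one input and one output:

{\rm(i)} eventual decomposability is undecidable;\\
{\rm(ii)} no computable function of $n$ bounds the least $k$ with $d(\Sigma^k)>0$ for all eventually decomposable $\Sigma$;\\
{\rm(iii)} no algorithm approximates $\kappa$ within a fixed additive error smaller than $1/2$;\\
{\rm(iv)} it is undecidable whether $d(\Sigma^k)=kd(\Sigma)$ for all $k$.}

{\bf Proof.} Each $d(\Sigma^k)$ can be computed by checking all partitions. Hence the failure of (i) or (ii) would separate (a) from (b), and so would the failure of (iii) when $\varepsilon$ is small. For (iv), first compute $d(\Sigma)$. If it is positive, (b) holds. If it is zero, the identity in (iv) is equivalent to (a). \eop

A real number is {\it lower semicomputable} if it is the supremum of a computable sequence of rational numbers.

{\bf Theorem 4.} {\it For $\gamma\in[0,1]$, the following statements are equivalent:

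{\rm(i)} $\gamma=\kappa(\Sigma)$ for some BCN $\Sigma$;\\
{\rm(ii)} $\gamma$ is lower semicomputable;\\
{\rm(iii)} $\gamma=\kappa(\Sigma)$ for some globally controllable BCN $\Sigma$ with one input and one output.}

{\bf Proof.} (iii) $\Rightarrow$ (i) is clear, and (i) $\Rightarrow$ (ii) follows from (\ref{rho}).

(ii) $\Rightarrow$ (iii) The one-node network $x(t+1)=u(t)$ has capacity $0$ with the output $y=x$, and capacity $1$ with a constant output. So let $0<\gamma<1$. Choose rational numbers with $0<\mu_1<\gamma<\mu_2<1$. The number
\[
\zeta=\frac{\gamma-\mu_1}{\mu_2-\mu_1}\in(0,1)
\]
is the supremum of a computable rational sequence $(\zeta_i)$.

Consider the following machine. It first guesses a finite word $o_1\cdots o_j$, writing and emitting one bit per step. From then on it emits only zeros. It searches for an $i$ with $\zeta_i>(0.o_1\cdots o_j)_2$. If it finds one, it waits for an arbitrary number of steps and accepts. Every score of an accepting computation is at most $\zeta$. For a fixed accepted guess, the score tends to $(0.o_1\cdots o_j)_2$ as the waiting time grows. Hence the rule $\mathcal R$ of Proposition 2 has a model, and $\dens(\mathcal R)=\zeta$.

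Let $n$ be a large integer for which $M=\mu_1n$ and $B=(\mu_2-\mu_1)n$ are integers. By Theorem 2, the network $\Sigma(\mathcal R,M,B)$ has $\rho=M+B\zeta=\gamma n$. It has $n_0=\mu_2n+O(\log n)$ nodes and $O(\log n)$ inputs and outputs. Since $\mu_2<1$, Proposition 1 applies with $\ell=n-n_0$ once $n$ is large enough. The resulting network has $n$ nodes and capacity $\gamma$. \eop

{\bf Example 2.} The halting probability $\Omega$ of Chaitin (1975) is lower semicomputable and not computable. So there is one fixed BCN, with one input and one output, whose decomposition capacity is $\Omega$. No algorithm produces the digits of this capacity. Since $\Omega$ is irrational, no number of copies attains the supremum in (\ref{rho}).

In a population of identical cells, the copies usually receive the same input. Let $\Sigma^{(k)}$ be $\Sigma^k$ with the inputs restricted to $u_1=\dots=u_k$. The sequence $d(\Sigma^{(k)})$ is again superadditive, and we define $\rho_c$ and $\kappa_c$ from it as in (\ref{rho}).

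{\bf Theorem 5.} {\it Theorems 3 and 4 remain true with $\Sigma^{(k)}$ and $\kappa_c$ in place of $\Sigma^k$ and $\kappa$.}

{\bf Proof.} Let $\Sigma$ be globally controllable with $m\ge1$ inputs, and number the input values $1,\dots,2^m$. Define a BCN $\hat\Sigma$ with one input, state $(x,j)\in X\times[2^m]$ and output $(h(x),j)$, by
\[
(x,j)\mapsto(x,\min(j+1,2^m))\ \text{ on input }0,\qquad
(x,j)\mapsto(f(x,j),1)\ \text{ on input }1.
\]
It is globally controllable, because the word $0^{j-1}1$ leads from $(x,1)$ through $(x,j)$ to $(f(x,j),1)$.

A CC-PEVP of $\hat\Sigma^{(k)}$ consists of one partition of $X^k$ for each tuple $(j_1,\dots,j_k)$. The input $0$ acts as the identity on $X^k$, and the blocks have equal size. So this input leads from each tuple to a tuple with the same partition. Repeating it leads to $(2^m,\dots,2^m)$, and thus all the partitions coincide. The input $1$ then shows that this common partition is a CC-PEVP of $\Sigma^k$. Conversely, a CC-PEVP of $\Sigma^k$, used for every tuple, is a CC-PEVP of $\hat\Sigma^{(k)}$. Hence $\rho_c(\hat\Sigma)=\rho(\Sigma)$.

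The proof of Lemma 5 applies without change to a common input. So does the proof of Proposition 1 when $m=1$, because the bit passed to $f$ is then the current input, which is the same for all copies. In the proofs of Theorems 3 and 4 we may therefore replace $\Sigma=\Sigma(\mathcal R,M,B)$ by $\hat\Sigma$ before applying Proposition 1. This adds only $O(\log(M+B))$ nodes and outputs, and the rest of both proofs is unchanged. \eop

\section{Conclusions}

When the classes of indistinguishable states have equal size, the order of the maximum decomposition with respect to outputs behaves like its linear counterpart. Without this condition, the decompositions of uncoupled copies of one BCN can encode any computation. Eventual decomposability is then undecidable, and the asymptotic fraction of removable nodes can be any lower semicomputable number in $[0,1]$. The divisibility test gives the best additive upper bound, and finite search gives lower bounds converging to the capacity, but there is no effective estimate of their error.

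The networks built here are large, and the proofs use both an input and a clock. Because of the clock, $\Sigma^k$ is not globally controllable for $k\ge2$, although $\Sigma$ is. Whether eventual decomposability is decidable for networks without inputs, or for networks all of whose powers are globally controllable, remains open.

\section*{References}
\small

Alon, N., Dinur, I., Friedgut, E., \& Sudakov, B. (2004). Graph products, Fourier analysis and spectral techniques. {\it Geometric and Functional Analysis}, 14, 913--940.

Bellare, M., Goldreich, O., \& Sudan, M. (1998). Free bits, PCPs, and nonapproximability: towards tight results. {\it SIAM Journal on Computing}, 27, 804--915.

Chaitin, G. J. (1975). A theory of program size formally identical to information theory. {\it Journal of the ACM}, 22, 329--340.

Cheng, D., Li, Z., \& Qi, H. (2010). Realization of Boolean control networks. {\it Automatica}, 46, 62--69.

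Cheng, D., Qi, H., \& Li, Z. (2011). {\it Analysis and control of Boolean networks: a semi-tensor product approach}. Springer.

Greenwell, D., \& Lov\'asz, L. (1974). Applications of product colouring. {\it Acta Mathematica Academiae Scientiarum Hungaricae}, 25, 335--340.

Hartmanis, J., \& Stearns, R. E. (1966). {\it Algebraic structure theory of sequential machines}. Prentice-Hall.

Hochman, M., \& Meyerovitch, T. (2010). A characterization of the entropies of multidimensional shifts of finite type. {\it Annals of Mathematics}, 171, 2011--2038.

Kauffman, S. A. (1969). Metabolic stability and epigenesis in randomly constructed genetic nets. {\it Journal of Theoretical Biology}, 22, 437--467.

Larrauri, A. (2025). Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639.

Laschov, D., Margaliot, M., \& Even, G. (2013). Observability of Boolean networks: a graph-theoretic approach. {\it Automatica}, 49, 2351--2362.

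Li, Y., \& Zhu, J. (2023). Observability decomposition of Boolean control networks. {\it IEEE Transactions on Automatic Control}, 68.

Liu, M., \& Zhu, J. (2026). On observability decomposition of Boolean control networks. arXiv:2611.32526.

Robinson, R. M. (1978). Undecidable tiling problems in the hyperbolic plane. {\it Inventiones Mathematicae}, 44, 259--264.

Shannon, C. E. (1956). The zero error capacity of a noisy channel. {\it IRE Transactions on Information Theory}, 2, 8--19.

{\it The uncomputability of quantum capacity} (2026). Preprint, arXiv:2612.19998.

Veliz-Cuba, A., Kadelka, C., Murrugarra, D., Wheeler, M., Boehringer, K., Coberly, B., \& Laubenbacher, R. (2026). Dynamics decomposition of Boolean networks: an algebraic foundation. arXiv:2607.21795.

Zhang, K., \& Johansson, K. H. (2020). Efficient verification of observability and reconstructibility for large Boolean control networks with special structures. {\it IEEE Transactions on Automatic Control}, 65(12).

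Zou, Y., \& Zhu, J. (2014). Decomposition with respect to outputs for Boolean control networks. arXiv:1407.2104.

Zou, Y., \& Zhu, J. (2015). Kalman decomposition for Boolean control networks. {\it Automatica}, 54, 65--71.

Zou, Y., \& Zhu, J. (2017). Graph theory methods for decomposition w.r.t.\ outputs of Boolean control networks. {\it Journal of Systems Science and Complexity}, 30. doi:10.1007/s11424-016-5131-3.

\end{document}
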